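# Reward Poisoning Is Defensible Exactly When the Attack Cost Is a Bregman Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who forces a target policy by the cheapest change of rewards reveals something about the true rewards. For the Euclidean cost, Banihashem, Singla and Radanovic turned this into a defense that needs no bound on the size of the attack. We determine the convex attack costs for which such a defense can limit the influence of the attack. For reward models with at least three parameters, a defense exists in every MDP if and only if the cost is a Bregman divergence, up to increasing transformations. For these costs, a linear program recovers a positive fraction of the lost score, up to the attack margin. For every other cost, there is an instance in which no deviation from the target policy is safe. For separable costs the same dichotomy holds in tabular MDPs with two actions, at every positive discount factor. In particular, for every $\ell_p$ cost with finite $p\ne2$, every policy other than the attacker's can be arbitrarily worse than no defense. Finally, if the true reward is known to depend only on the state, then all $\ell_p$ attacks with $1<p<\infty$ can be inverted exactly.

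## 1 Introduction

A reinforcement learning (RL) agent often receives its rewards through a channel that it does not control. In the standard model of *reward poisoning*, an attacker on this channel makes a target policy optimal while minimizing the cost of the modification [15, 19]. The modification may be arbitrarily large and may touch every reward.

Banihashem, Singla and Radanovic [3] observed that cost minimization is itself a weakness, because only certain true rewards could have produced the observed ones. For the $\ell_2$ cost, they compute the policy with the best worst-case score over these candidates. They also bound the part of the damage that remains. That bound needs an extra condition, which they verify when actions have very little effect on the states visited.

The cost function, however, belongs to the attacker, who may care about total change, largest change or statistical detectability. This leads to our question: *For which attack costs does the optimality of an attack allow the agent to undo part of its damage?*

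A small example shows that the cost matters. There is one state, and rewards are linear in a parameter $x\in\mathbb R^3$. The target action $a_0$ has feature vector $0$. Actions $a_1,a_2,a_3$ have features $(1,1,-1)$, $(1,-1,1)$ and $(-1,1,1)$. The agent observes $\widehat y=-\epsilon(1,1,1)$. For every $t>0$, the following true rewards are consistent with an optimal attack, as are their permutations over $a_1,a_2,a_3$.

| Rewards | $a_0$ | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|---|
| Poisoned | $0$ | $-\epsilon$ | $-\epsilon$ | $-\epsilon$ |
| True, $\ell_2$ cost, $x=\widehat y+t(1,1,-1)$ | $0$ | $3t-\epsilon$ | $-t-\epsilon$ | $-t-\epsilon$ |
| True, $\ell_1$ cost, $x=\widehat y+t(1,1,-3)$ | $0$ | $5t-\epsilon$ | $-3t-\epsilon$ | $-3t-\epsilon$ |

Against the $\ell_2$ attacker, playing $a_1,a_2,a_3$ uniformly gains $t/3-\epsilon$. Against the $\ell_1$ attacker, each of these actions loses $t/3+\epsilon$ on average over the permutations. The agent may know that the attack did great damage and still have nothing better to do than comply. We show that the second behavior occurs for all costs outside one classical family.

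**Contributions.**

- We prove that a family of convex costs is defensible if and only if all its members are increasing transformations of one Bregman divergence (Theorem 1). We assume no smoothness, symmetry or separability.
- For these costs, we give a linear program that reduces the influence of the attack in every ergodic MDP, with tabular or linear rewards (Proposition 1).
- For every separable cost built from a non-Bregman loss, we construct tabular MDPs in which no defense exists. Their transitions can be arbitrarily close to action-independent (Theorem 2).
- We show that prior knowledge can overcome this barrier: action-independent true rewards can be recovered exactly (Theorem 3).

## 2 Related Work

**Reward poisoning attacks.** Our attack model follows Ma et al. [15] and Rakhsha et al. [19]. Aguilar Escamilla et al. [1] characterize the linear MDPs that can be attacked with a sublinear budget. We ask what the agent can do after an attack has succeeded.

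**Defenses that use the structure of the attack.** The closest work is [3]. From it we take the idea of inverting the attacker's optimality conditions, and the notion of attack influence. Its journal version [4] considers generic costs. It shows that their form, and the agent's knowledge of it, matter for lower bounds on the score and for tractability, and it then focuses on $\ell_2$. Nika et al. [17] tune a defense online against an adaptive attacker. To our knowledge, no necessary and sufficient condition on the cost for limiting attack influence was known.

**Characterizations of Euclidean and Bregman geometry.** For norms, Theorem 1 is closely related to the characterizations of inner product spaces by James [12] and Phelps [18]. Phelps uses the convexity of the set of points that share a nearest point. Bregman divergences have been characterized by elicitation of the mean [20, 2], by axioms on projection rules [8], and by an information identity [6]. Our hypothesis is different: it only says that certain sets of candidates lie in half-spaces. One step of our proof adapts the additive separability argument of utility theory [14, 9].

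**Reward identifiability.** Potential shaping [16] is the basic ambiguity in reward learning, and Fu et al. [11] use state-only rewards to remove it. Jenner et al. [13] study the decomposition of a reward into a shaping part and a divergence-free part. Theorem 3 brings these ideas to poisoning.

## 3 Formal Setting

### 3.1 Preliminaries

An MDP has finite state and action sets $S$ and $A$, transition kernel $P$, discount factor $\gamma\in[0,1)$ and initial distribution $\sigma$. A policy $\pi$ has normalized discounted occupancy measures $\psi^\pi(s,a)$ and $\mu^\pi(s)$. As in [3], MDPs are ergodic, so $\mu^\pi(s)>0$ for all $\pi$ and $s$. Define

$$(Bg)(s)=\sum_a g(s,a)-\gamma\sum_{s',a'}P(s',a',s)\,g(s',a').$$

The occupancy measures are exactly the nonnegative solutions of $B\psi=(1-\gamma)\sigma$ [21]. Hence any convex combination of them belongs to a policy, which we call a *mixture*.

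Rewards have the form $R_x(s,a)=b(s,a)+\langle\phi(s,a),x\rangle$. The baseline $b$ and the features $\phi$ are known, and $x$ lies in a nonempty open convex set $\Omega\subseteq\mathbb R^d$. The *tabular* model is the case $d=|S||A|$ and $R_x=x$. The *score* of $\pi$ is $\rho^\pi(x)=\langle\psi^\pi,R_x\rangle$.

### 3.2 Reward Poisoning Attacks

A *cost* is a continuous function $c:\Omega\times\Omega\to[0,\infty)$ that vanishes exactly on the diagonal, and such that each $c(x,\cdot)$ is convex with compact sublevel sets. Every norm on $\mathbb R^d$ gives a cost. So does the KL divergence from true to poisoned Bernoulli, Poisson or fixed-variance Gaussian rewards.

Given the true parameter $x$, a deterministic target policy $\pi_\dagger$ and a margin $\epsilon>0$, the attacker returns any solution of

$$\min_{y\in\Omega}\ c(x,y)\quad\text{s.t.}\quad \rho^{\pi_\dagger}(y)\ge\rho^\pi(y)+\epsilon\quad\text{for all deterministic }\pi\ne\pi_\dagger. \tag{P1}$$

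Let $K$ be the feasible set. By [19, Lemma 1], it is unchanged if we keep only the constraints of the *neighbors* of $\pi_\dagger$, which differ from it in one state. We assume that some point of $\Omega$ satisfies all constraints strictly. If $b=0$, as in the tabular model, this follows from $K\ne\emptyset$ by scaling.

### 3.3 Problem Statement

The agent knows a nonempty family $\mathcal C$ of costs on $\Omega$ that contains the attacker's cost. An *instance* consists of an MDP, $b$, $\phi$, $\pi_\dagger$, $\epsilon$ and an observed parameter $\widehat y\in K$. A parameter $x$ is *plausible* if $\widehat y$ solves (P1) for some $c\in\mathcal C$. The set $X$ of plausible parameters contains $\widehat y$. If it contains anything else, the instance is *suspicious*.

Let $z^\pi=\sum_{s,a}(\psi^\pi-\psi^{\pi_\dagger})(s,a)\,\phi(s,a)$. Let $\Theta$ index the neighbors whose constraints are tight at $\widehat y$, and write $z_i$, $i\in\Theta$, for their vectors. Let $G_c(x,y)$ be the negative of the subdifferential of $c(x,\cdot)$ at $y$. The optimality conditions for a convex function under linear constraints give

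$$x\in X\iff G_c(x,\widehat y)\cap\operatorname{cone}\{z_i:i\in\Theta\}\ne\emptyset\ \text{ for some }c\in\mathcal C. \tag{1}$$

Convexity also gives

$$\langle n,x-y\rangle\ge c(x,y)>0\qquad\text{for }x\ne y,\ n\in G_c(x,y). \tag{2}$$

The *attack influence* of $\pi$ is $\Delta^\pi(x)=\max_{\pi'}\rho^{\pi'}(x)-\rho^\pi(x)$. An agent without a defense suffers $\Delta^{\pi_\dagger}(x)$. Writing $\widehat\Delta^\pi=\Delta^\pi(\widehat y)$, we have

$$\Delta^\pi(x)=\Delta^{\pi_\dagger}(x)+\widehat\Delta^\pi-\langle x-\widehat y,z^\pi\rangle. \tag{3}$$

A policy $\pi$ is a *safe deviation* if $z^\pi\ne0$ and

$$\Delta^\pi(x)\le\Delta^{\pi_\dagger}(x)+\widehat\Delta^\pi\qquad\text{for all }x\in X. \tag{4}$$

This is a weak requirement. It asks for no improvement, only that $\pi$ lose no more against the target than it appears to lose under the poisoned reward. For the tabular $\ell_2$ attack, (4) is exactly the condition assumed in [3, Theorem 2].

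We call $\mathcal C$ *defensible* if every suspicious instance has a safe deviation.

## 4 Linear Reward Setting

The proofs for this section and the next are in the appendices.

### 4.1 Characterization of Defensible Costs

The *Bregman divergence* of a strictly convex $C^1$ function $F:\Omega\to\mathbb R$ is

$$D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle.$$

**Theorem 1.** *Let $d\ge3$. The following are equivalent.*

*(a) The family $\mathcal C$ is defensible.*

*(b) In every suspicious instance, there are $\kappa>0$ and a safe deviation $\pi_{\mathcal D}$ such that*

$$\Delta^{\pi_{\mathcal D}}(x)\le(1-\kappa)\,\Delta^{\pi_\dagger}(x)+\epsilon\qquad\text{for all }x\in X. \tag{5}$$

*(c) There is a Bregman divergence $D_F$ such that, for every $c\in\mathcal C$ and $x\in\Omega$, the function $c(x,\cdot)$ is a strictly increasing function of $D_F(x,\cdot)$.*

An increasing transformation does not change the solutions of (P1). So (c) says that the attacker computes a Bregman projection. This includes attackers who minimize KL divergence to avoid detection.

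The theorem also shows that the agent must know the geometry of the cost exactly. For example, two Euclidean norms that are not proportional are defensible separately but not together.

**Corollary 1.** *A norm on $\mathbb R^d$, $d\ge3$, is defensible if and only if it comes from an inner product. For any other norm, there is a suspicious instance in which every policy with $z^\pi\ne0$ has $\sup_{x\in X}[\Delta^\pi(x)-\Delta^{\pi_\dagger}(x)]=\infty$.*

The assumption $d\ge3$ is necessary (Remark 1 in Appendix A.4).

### 4.2 Defense Policy

The proof of Theorem 1 shows that (a)–(c) are also equivalent to the following condition.

**(L)** For each $y\in\Omega$ there is a matrix $H(y)$, with $\langle v,H(y)v\rangle>0$ for all $v\ne0$, such that every $n\in G_c(x,y)$ with $c\in\mathcal C$ and $x\ne y$ is a positive multiple of $H(y)(x-y)$.

If $F$ is $C^2$ with positive definite Hessian, one can take $H=\nabla^2F$. The defense is the following linear program over probability vectors $p$ on $\Theta$:

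$$\max_{p,\,t}\ t\quad\text{s.t.}\quad\sum_{j\in\Theta}p_j\,\langle H(\widehat y)^{-1}z_i,z_j\rangle\ge t\quad\forall i\in\Theta. \tag{P2}$$

**Proposition 1.** *Assume (L). In every suspicious instance, (P2) has value $t^*>0$. The mixture of the tight neighbors with optimal weights $p$ is a safe deviation. It satisfies (5) with $\kappa=t^*/\Gamma$, where $\Gamma=\max_{i\in\Theta,\,\pi}\langle H(\widehat y)^{-1}z_i,z^\pi\rangle$.*

The agent can compute $\kappa$ from what it observes. The guarantee holds however far the true parameter is from $\widehat y$.

## 5 Tabular Setting

Now let $\ell$ be a cost on an open interval $I$, and consider the separable cost

$$c(R,R')=\sum_{s,a}\ell\big(R(s,a),R'(s,a)\big).$$

The agent knows $c$. The choice $\ell(x,y)=|x-y|^p$ gives the $\ell_p$ attack.

### 5.1 Impossibility without a Prior

If $\ell$ is a Bregman divergence, so is $c$, and Section 4 provides a defense. The negative part of Theorem 1 uses freely chosen features, so one might hope that tabular MDPs admit defenses for more costs. For these separable costs, they do not.

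**Theorem 2.** *Suppose that $\ell$ is not a Bregman divergence, and let $\gamma,\delta\in(0,1)$. There are a constant $\zeta>0$ and a tabular MDP with actions $\{0,1\}$, discount factor $\gamma$ and target $\pi_\dagger\equiv0$ with the following properties.*

*(i) For a distribution $\nu$ with full support, $|P(s,a,s')-\nu(s')|\le\delta\nu(s')$ for all $s,a,s'$.*

*(ii) For every $\epsilon\in(0,\zeta]$, there are a poisoned reward $\widehat R$ and plausible rewards $R_1,\dots,R_k$ with $\Delta^{\pi_\dagger}(R_j)\ge\zeta$ for all $j$, such that every policy $\pi$ satisfies*

$$\frac1k\sum_{j=1}^k\big[\Delta^\pi(R_j)-\Delta^{\pi_\dagger}(R_j)\big]\ \ge\ \widehat\Delta^\pi+\zeta\sum_s\psi^\pi(s,1).$$

*If $\ell(x,y)=|x-y|^p$ with $p\in[1,\infty)\setminus\{2\}$, then moreover $\sup_{R\in X}[\Delta^\pi(R)-\Delta^{\pi_\dagger}(R)]=\infty$ for every $\pi\ne\pi_\dagger$.*

The MDP and $\zeta$ do not depend on $\epsilon$. The theorem therefore rules out every bound $\Delta^\pi\le(1-\kappa)\Delta^{\pi_\dagger}+L\epsilon$, even if $\kappa>0$ and $L$ may depend arbitrarily on the MDP.

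Both $\gamma>0$ and $\delta>0$ are needed. If either is zero, state occupancies do not depend on the policy. By (1) and (2), the attacker then only raises target actions and only lowers the others, so every deviation is safe.

### 5.2 Exact Recovery with a Prior

Suppose the agent knows that the true reward is $\overline R(s,a)=b(s,a)+r(s)$, where $b$ is known and $r$ is not. The attacker is still free to change each entry separately. We regard $r$ as a function on $S\times A$, and $\partial_2$ denotes the derivative in the second argument.

**Theorem 3.** *Suppose that $\ell(x,\cdot)$ is differentiable and $\partial_2\ell(x,y)$ is strictly decreasing in $x$. This holds for $|x-y|^p$ with $1<p<\infty$. Then, for every MDP, target and margin, the true $r$ is the unique solution of*

$$B\big[\partial_2\ell(b+r,\widehat R)\big]=0, \tag{6}$$

*where $\partial_2\ell$ acts entrywise. Hence the agent can achieve zero attack influence.*

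*For the $\ell_2$ attack, (6) is a nonsingular linear system. If $\overline R$ is arbitrary and $\widetilde r$ solves this system, then any policy that is optimal for $b+\widetilde r$ has attack influence at most $\frac{2}{1-\gamma}\min_r\|\overline R-b-r\|_1$.*

The chain and navigation environments of [3] have action-independent rewards. An agent that knows this can undo the attack there completely. In the chain example it obtains the optimal score $0.34$, whereas the prior-free defense of [3] obtains $0.03$.

## 6 Concluding Discussions

Among convex costs, the Bregman divergences and their increasing transformations are exactly those for which the optimality of an attack can always be used against the attacker. Two limitations remain.

**Particular instances.** Our negative results construct a bad MDP for each non-Bregman cost. A given MDP may still admit a defense against such a cost, and we do not know the complexity of deciding this.

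**Non-oblivious attacks.** As in [3], the attacker solves (P1) exactly and ignores the defense. The negative results hold even against this restricted attacker, while the positive results rely on the restriction. In Theorem 3, for instance, an attacker who changes only $r$ puts the agent back in the setting of Section 4.

## Appendix A Proofs of Section 4

Lemmas 1 and 2 prove (a) ⇒ (L). Lemma 3 proves (L) ⇒ (c), and Lemma 4 proves (c) ⇒ (a). Proposition 1 gives (L) ⇒ (b), and (b) ⇒ (a) is immediate. Together these prove Theorem 1.

We write $|\cdot|$ for the Euclidean norm and use two published results.

**Fundamental theorem of projective geometry** [5, 10]. An injective map between projective spaces over fields that preserves collinearity, and whose image is not contained in a line, is induced by a semilinear map. If the source field is $\mathbb Q$ and the target field is $\mathbb R$, this map is $\mathbb Q$-linear.

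**Lipschitz inverse function theorem** [7]. Let $u$ be a Lipschitz map from a neighborhood of $y_0\in\mathbb R^d$ to $\mathbb R^d$. Suppose that every matrix in the convex hull of the limits of $Du(y)$, as $y\to y_0$, is invertible. Then $u$ is a bi-Lipschitz homeomorphism between neighborhoods of $y_0$ and $u(y_0)$.

### A.1 From Defensibility to Half-Spaces

Fix $y\in\Omega$ and define

$$\mathcal N=\{(v,n):\ v\ne0,\ y+v\in\Omega,\ n\in G_c(y+v,y)\text{ for some }c\in\mathcal C\}.$$

By (2), every such $n$ is nonzero.

**Lemma 1.** *If $\mathcal C$ is defensible, then $\mathcal N$ has the following two properties.*

*(i) There is $\beta>0$ such that every ray from the origin contains some $v$ for which there is $(v,n)\in\mathcal N$ with $\langle v,n\rangle\ge\beta|v||n|$.*

*(ii) For every $w\ne0$ there is $z(w)\ne0$ such that $\langle v,z(w)\rangle\ge0$ whenever $(v,n)\in\mathcal N$ and $\langle n,w\rangle>0$.*

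*Proof.* For (i), fix $c\in\mathcal C$ and a closed ball in $\Omega$ with center $y$ and radius $r$. Let $|v|=r$ and $n\in G_c(y+v,y)$. By (2) and compactness, $\langle v,n\rangle$ is bounded below by a positive constant. The subgradient inequality gives $r|n|\le c(y+v,\,y-rn/|n|)$, so $|n|$ is bounded above.

For (ii), by compactness of the unit sphere it suffices to treat finitely many pairs $(v_1,n_1),\dots,(v_m,n_m)$ with $\langle n_i,w\rangle>0$. Take one state and actions $0,\dots,m$, with target action $0$. Set

$$\phi(0)=0,\quad b(0)=0,\quad \phi(i)=n_i,\quad b(i)=-\epsilon-\langle n_i,y\rangle,\quad \widehat y=y.$$

All constraints are tight at $y$, and $y-tw$ is strictly feasible for small $t>0$. By (1), each $y+v_i$ is plausible. By (3), a safe deviation $\pi$ has $z^\pi\ne0$ and $\langle v_i,z^\pi\rangle\ge0$ for all $i$. ∎

### A.2 From Half-Spaces to Linearity

**Lemma 2.** *Let $d\ge3$, and let $\mathcal N\subseteq(\mathbb R^d\setminus\{0\})^2$ satisfy (i) and (ii). Then there is a matrix $H$, with $\langle v,Hv\rangle>0$ for all $v\neq 0$, such that $n$ is a positive multiple of $Hv$ for all $(v,n)\in\mathcal N$.*

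*Proof.* *Part 1 (A map on rational points).* Choose countably many pairs $(v_k,n_k)\in\mathcal N$ such that the directions of the $v_k$ are dense. Choose a countable dense set $W=-W\subset\mathbb R^d$ with $\langle n_k,w\rangle\ne0$ for all $k$ and all $w\in W$.

For $w\in W$, the vector $z(-w)$ is a negative multiple of $z(w)$. Otherwise some $v_k$ would have negative inner product with both, and (ii) would force $\langle n_k,w\rangle=0$. Therefore

$$\langle n,w\rangle\,\langle v,z(w)\rangle\ge0\qquad\text{for all }(v,n)\in\mathcal N,\ w\in W. \tag{7}$$

Choose a basis of $\mathbb R^d$ whose rational span $\Lambda$ contains no nonzero vector orthogonal to any $z(w)$ with $w\in W$. Almost every basis works.

On each rational line through the origin, pick one $v\in\Lambda\setminus\{0\}$. Take the pair that (i) provides on the ray of $v$, and set $f(v)=n/|n|$. Extend this by $f(tv)=\operatorname{sign}(t)f(v)$ for rational $t\ne0$. Then, for all $v\in\Lambda\setminus\{0\}$ and $w\in W$,

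$$\langle v,f(v)\rangle\ge\beta|v|,\qquad\langle f(v),w\rangle\,\langle v,z(w)\rangle\ge0. \tag{8}$$

In particular, for every unit vector $u$,

$$\big|\,v/|v|-u\,\big|<\beta\ \implies\ \langle u,f(v)\rangle>0. \tag{9}$$

It follows that the values of $f$ span $\mathbb R^d$. We also view $f$ as a map from the rational projective space of $\Lambda$ to real projective space.

*Part 2 ($f$ preserves collinearity).* Suppose that $a_1v_1+a_2v_2+a_3v_3=0$ with $v_i\in\Lambda\setminus\{0\}$ and not all $a_i$ zero, but that the $f(v_i)$ are independent. Choose $w\in W$ with $a_i\langle f(v_i),w\rangle>0$ whenever $a_i\ne0$. By (8) and the choice of $\Lambda$, we have $a_i\langle v_i,z(w)\rangle>0$ for these $i$. These numbers sum to zero, a contradiction.

*Part 3 ($f$ is injective).* Suppose that $v,v'\in\Lambda$ are independent, with $f(v)=n$ and $f(v')=\pm n$. Let $V$ be a three-dimensional real subspace spanned by $v$, $v'$ and a third vector of $\Lambda$. We work in the projective plane of $V$, in which the rational points are dense.

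Since $\langle v,n\rangle\ne0$, the subspace $V\cap n^\perp$ is a projective line $E$ different from the line $vv'$. Remove their intersection point from $E$ to get $E^\circ$, which is connected and dense in $E$. For a rational point $p$ near $E$, (9) shows that $f(p)$ is not parallel to $n$. So $L_p=\operatorname{span}\{n,f(p)\}$ has dimension two.

Fix $p_0\in E^\circ$. If $p$ and $q$ are rational points near $p_0$, then the lines $pv$ and $qv'$ are distinct and meet in a rational point $r$ near $p_0$. Part 2 gives $f(r)\in L_p\cap L_q$, so $L_p=L_r=L_q$. Thus $L_p$ is constant for rational $p$ near $p_0$. By connectedness, this constant $L$ is the same for all $p_0\in E^\circ$.

As $\dim V=3$, some unit vector $u\in V$ is orthogonal to $L$. Since $n\in L$, the point $u$ lies on $E$. Hence there are rational points $p$ arbitrarily near $u$ with $f(p)\in L\subseteq u^\perp$. This contradicts (9).

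*Part 4 (Linearity).* By the fundamental theorem of projective geometry, there is a real matrix $H$ with $f(v)=\pm Hv/|Hv|$ on $\Lambda\setminus\{0\}$. It is invertible because the values of $f$ span $\mathbb R^d$. By (8) and density, $|\langle v,Hv\rangle|\ge\beta|v||Hv|$ for all real $v$. So $\langle v,Hv\rangle$ has constant sign on $\mathbb R^d\setminus\{0\}$. Replacing $H$ by $-H$ if needed, we take it to be positive, and then $f(v)=Hv/|Hv|$.

Two nonzero linear forms whose product is everywhere nonnegative are positive multiples of each other. By (8) and density, $\langle Hv,w\rangle\langle v,z(w)\rangle\ge0$ for all $v$. So $z(w)$ is a positive multiple of $H^\top w$ for each $w\in W$.

Now fix $(v,n)\in\mathcal N$. Inequality (7) becomes $\langle n,w\rangle\langle Hv,w\rangle\ge0$ for all $w\in W$, and hence for all $w$. Thus $n$ is a positive multiple of $Hv$. ∎

### A.3 From Linearity to a Bregman Divergence

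**Lemma 3.** *If $d\ge3$, then (L) implies (c).*

*Proof.* *Part 1 (Setup).* Scale each $H(y)$ to have norm one, and fix $c\in\mathcal C$.

We first check that $H$ is continuous. Let $y_k\to y$ and $H(y_k)\to H'$. The subdifferential of $c(x,\cdot)$ is locally bounded and has closed graph. So $H'(x-y)$ is a positive multiple of $H(y)(x-y)$ whenever it is nonzero. Then every vector in a nonempty open set is an eigenvector of $H(y)^{-1}H'$ with positive eigenvalue. This matrix is therefore a positive multiple of the identity, and $H'=H(y)$.

Put $\omega_x(y)=H(y)(y-x)$ for $x\in\mathbb R^d$. For $x\in\Omega$, we have almost everywhere

$$\nabla_yc(x,y)=m_x(y)\,\omega_x(y).$$

Here $m_x$ is measurable. By (2), local boundedness of subgradients and continuity of $H$, it is locally bounded between positive constants on $\Omega\setminus\{x\}$.

Let $\lambda$ be a measurable function on an open subset of $\Omega$, locally bounded between positive constants. Call $\lambda$ a *factor for $x$* if $\lambda\omega_x$ is locally the gradient of a Lipschitz function. Since $\omega_x$ is affine in $x$, the points $x$ for which $\lambda$ is a factor form an affine subspace. We will find a single factor for all $x$.

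Let $x_1,\dots,x_d\in\Omega$ be such that the vectors $y_0-x_i$ are independent. Set $u_i=c(x_i,\cdot)$ and $m_i=m_{x_i}$. Every subgradient of $u_i$ at $y_0$ is a positive multiple of $\omega_{x_i}(y_0)$, and these $d$ vectors are independent. By the Lipschitz inverse function theorem, $(u_1,\dots,u_d)$ is a bi-Lipschitz chart from a neighborhood of $y_0$ onto an open box.

Such a chart preserves null sets, and the chain rule holds almost everywhere. From now on, identities between measurable functions are understood almost everywhere. We will use the following fact.

(∗) If $U$ is Lipschitz and $\nabla U=\sum_{i\in J}a_i\nabla u_i$ in the chart, then $U$ and each $a_i=\partial U/\partial u_i$ depend only on $(u_i)_{i\in J}$.

*Part 2 (Factors are unique up to scale).* Suppose that $\lambda$ and $\lambda'$ are both factors for $x_1,x_2\in\Omega$ near $y_0$, where $y_0-x_1$ and $y_0-x_2$ are independent. Complete $x_1,x_2$ to a chart. We have $\lambda\omega_{x_i}=(\lambda/m_i)\nabla u_i$, so by (∗) the ratio $\lambda/m_i$ depends only on $u_i$, for $i=1,2$. The same holds for $\lambda'$. Hence $\lambda/\lambda'$ depends only on $u_1$ and also only on $u_2$. It is therefore constant near $y_0$.

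*Part 3 (A common factor for $d$ points).* In a chart, let $x$ be the midpoint of $x_i$ and $x_j$, where $i\ne j$. Then $x\ne y_0$ and

$$\nabla c(x,\cdot)=\frac{m_x}{2m_i}\nabla u_i+\frac{m_x}{2m_j}\nabla u_j.$$

Put $l_i=\log m_i$. By (∗), $l_i-l_j$ depends only on $(u_i,u_j)$.

Average the identity $l_1-l_2=(l_1-l_3)-(l_2-l_3)$ over $u_3$. This gives $l_1-l_2=p_1(u_1)-p_2(u_2)$ for bounded measurable functions $p_1,p_2$. Define $\lambda$ by

$$\log\lambda=l_1-p_1(u_1)=l_2-p_2(u_2).$$

For $j\ge3$, the function $l_j-\log\lambda$ depends only on $(u_1,u_j)$ and also only on $(u_2,u_j)$. So it depends only on $u_j$. Thus, for every $i$, the ratio $\lambda/m_i$ is a bounded function of $u_i$. Its antiderivative, composed with $u_i$, has gradient $\lambda\omega_{x_i}$. Hence $\lambda$ is a factor for $x_1,\dots,x_d$.

*Part 4 (A global factor and the function $F$).* Given $y_0$, choose a simplex with vertices $x_0,\dots,x_d\in\Omega$ that contains $y_0$ in its interior. Any $d$ of the vectors $y_0-x_i$ are independent. Part 3 gives one factor for $x_1,\dots,x_d$ and another for $x_0,\dots,x_{d-1}$. Since $d\ge3$, both are factors for $x_1$ and $x_2$, so they are proportional near $y_0$. The first is therefore a factor for all the vertices, and hence for all $x\in\mathbb R^d$.

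By Part 2, any two of these local factors have a locally constant ratio where both are defined. Since $\Omega$ is simply connected, they can be rescaled and patched into one function $\lambda$ on $\Omega$ that is a factor for all $x$.

As $\Omega$ is convex, there are locally Lipschitz functions $h:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^d$ with

$$\nabla h(y)=\lambda(y)H(y)y,\qquad\nabla_y\langle x,g(y)\rangle=\lambda(y)H(y)x\quad\text{for all }x.$$

Set $F(y)=\langle y,g(y)\rangle-h(y)$. Then $\nabla F=g$ almost everywhere. Since $g$ is continuous, $F$ is $C^1$ and $\nabla F=g$ everywhere. It follows that

$$D_F(x,y)=F(x)+h(y)-\langle x,g(y)\rangle,\qquad \nabla_yD_F(x,y)=\lambda(y)\,\omega_x(y).$$

*Part 5 (Comparing level sets).* Now let $c$ be any member of $\mathcal C$, and let $x\in\Omega$. Near any $y_0\ne x$, take a chart for $c$ with $x_1=x$. There $\nabla D_F(x,\cdot)=(\lambda/m_1)\nabla u_1$. By (∗), $D_F(x,\cdot)$ is locally a strictly increasing function of $c(x,\cdot)$.

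For $t>0$, the level set $\{c(x,\cdot)=t\}$ is the boundary of a compact convex body, so it is connected. Hence $D_F(x,\cdot)$ takes a single value $\chi(t)$ on it. The function $\chi$ is locally strictly increasing on $(0,\infty)$, and therefore strictly increasing. Letting $y\to x$ shows that $\chi(t)\to0$ as $t\to0$.

Thus $D_F(x,y)>0$ for $y\ne x$, which means that $F$ is strictly convex. With $\chi(0)=0$, we get $c(x,\cdot)=\chi^{-1}(D_F(x,\cdot))$. ∎

### A.4 Bregman Costs Are Defensible

**Lemma 4.** *Condition (c) implies (a), for every $d$.*

*Proof.* Under (c),

$$X=\{x\in\Omega: D_F(x,\widehat y)\le D_F(x,y)\text{ for all }y\in K\}.$$

Each of these inequalities is affine in $x$, so $X$ is convex. Also $X\cap K=\{\widehat y\}$, because the attacker leaves a feasible parameter unchanged.

In a suspicious instance, $\Theta\ne\emptyset$ by (1) and (2). So $X$ is disjoint from the nonempty open convex set of strictly feasible points, which is dense in $K$. Separating the two sets gives $z\ne0$ with

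$$\langle x-\widehat y,z\rangle\ge0\ge\langle y-\widehat y,z\rangle\qquad\text{for all }x\in X,\ y\in K.$$

By the second inequality and Farkas' lemma, $z\in\operatorname{cone}\{z_i:i\in\Theta\}$. After rescaling, $z=z^\pi$ for a mixture $\pi$ of tight neighbors. By the first inequality and (3), $\pi$ is a safe deviation. ∎

**Remark 1.** This proof uses (c) only to show that $X$ is convex. Let $d=2$ and let the cost be $\ell_p$ with $1<p<\infty$. Then $X-\widehat y$ is the image of a sector of angle less than $180^\circ$ under an odd homeomorphism that maps rays to rays. This image is again such a sector, so it is convex. All these norms are therefore defensible in the plane.

### A.5 Proof of Proposition 1

Write $H=H(\widehat y)$ and $Zp=\sum_jp_jz_j$. A strictly feasible point $y$ has $\langle z_i,y-\widehat y\rangle<0$ for all $i\in\Theta$. So $Zq\ne0$ for every probability vector $q$. By the minimax theorem and compactness,

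$$t^*=\min_q\max_p\langle H^{-1}Zq,Zp\rangle\ge\min_q\langle H^{-1}Zq,Zq\rangle>0.$$

The mixture $\pi_{\mathcal D}$ has $z^{\pi_{\mathcal D}}=Zp\ne0$ and $\widehat\Delta^{\pi_{\mathcal D}}=\epsilon$. Note that $\Gamma\ge t^*$.

Let $x\in X$. By (1) and (L), $x-\widehat y=\sum_i\alpha_iH^{-1}z_i$ with all $\alpha_i\ge0$. Hence

$$\langle x-\widehat y,z^{\pi_{\mathcal D}}\rangle\ge t^*\sum_i\alpha_i,\qquad
\Delta^{\pi_\dagger}(x)=\max_\pi\big[\langle x-\widehat y,z^\pi\rangle-\widehat\Delta^\pi\big]\le\Gamma\sum_i\alpha_i.$$

Substituting these into (3) gives (4) and (5). ∎

### A.6 Proof of Corollary 1

An inner product norm satisfies (c) with a quadratic $F$.

Conversely, let a norm be defensible. By translation invariance, the normalized matrix $H$ in Lemma 3 does not depend on $y$. It is symmetric, because $\lambda H$ is almost everywhere the Hessian of $F$. So we may take $\lambda=1$ and $F(y)=\frac12\langle y,Hy\rangle$. Part 5 of that proof then shows that the balls of the norm are ellipsoids.

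For any other norm, take a suspicious instance without a safe deviation. Each $\pi$ with $z^\pi\ne0$ has $\langle x-\widehat y,z^\pi\rangle<0$ for some $x\in X$. By (1), $X-\widehat y$ is a cone. Scaling $x-\widehat y$ in (3) proves the claim. ∎

## Appendix B Proofs of Section 5

### B.1 Proof of Theorem 2

*Part 1 (Two different slopes).* Suppose that, for each $y$, the slope $n/v$ takes a single value $h(y)$ over all $v\ne0$ and $n\in G_\ell(y+v,y)$. Then $\ell(x,\cdot)$ is differentiable away from $x$, with derivative $h(y)(y-x)$. The function $h$ is positive by (2). It is continuous because a differentiable convex function is $C^1$. So

$$\ell(x,y)=\int_x^y h(t)(t-x)\,dt=D_F(x,y)\quad\text{with }F''=h,$$

contrary to the hypothesis.

Hence, for some $y\in I$, the slopes are not all equal. In particular, there are two pairs $(v_+,n_+)$ and $(v_-,n_-)$ with different slopes and with $v_+>0>v_-$. By (2), $n_+>0>n_-$. For $\theta\in(0,1)$ let

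$$(\bar v,\bar n)=\theta(v_+,n_+)+(1-\theta)(v_-,n_-).$$

At the value of $\theta$ where $\bar v$ changes sign, $\bar n\ne0$ because the slopes differ. So we can choose a rational $\theta$ with

$$\bar v\bar n<0,\qquad|\bar v|\le\gamma\delta v_+/6.$$

Next choose $k$ such that $\theta k$ is an integer and $Q:=-(k\bar v\bar n+v_+n_+)>0$.

For $j=1,\dots,k$, define vectors $v^j$ and $n^j$ on $\{0,1,\dots,k\}$ as follows. They take the values $v_+$ and $n_+$ at index $0$, and at the $\theta k$ cyclically consecutive indices of $\{1,\dots,k\}$ starting from $j$. Elsewhere they take the values $v_-$ and $n_-$. The average of the $v^j$ is $v^*=(v_+,\bar v,\dots,\bar v)$, and for every $j$,

$$\langle v^*,n^j\rangle=-Q,\qquad\langle v^j,n^j\rangle\ge v_+n_+. \tag{10}$$

Let $T$ be the sum of the entries of $n^j$. It does not depend on $j$.

*Part 2 (Constants).* Choose $\eta>0$ with $\eta\max\{n_+,|n_-|\}\le\delta/(3k)$ and $\eta|T|\le\delta/3$. Then choose $\xi>0$ with $[y-2\xi,y+2\xi]\subset I$ and

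$$4\xi\le\min\{\gamma\eta Q,\ \gamma\eta v_+n_+,\ \gamma\delta v_+/6\}.$$

Let $\tau>0$ be the minimum of $\ell(y'\pm\xi,y')/\xi$ over both signs and all $|y'-y|\le\xi$. We claim that

$$|y'-y|\le\xi,\ \ |n|\le\tau\ \implies\ n\in G_\ell(y'+v,y')\ \text{ for some }|v|\le\xi. \tag{11}$$

Indeed, on $[-\xi,\xi]$ the map $v\mapsto G_\ell(y'+v,y')$ has nonempty intervals as values. Its graph is compact by the continuity of $\ell$. Its range is therefore an interval. By (2), this interval contains a number at least $\tau$ and a number at most $-\tau$.

Finally, choose a positive integer $M$ with $\frac1M\big(\frac1{\gamma\eta}+\frac{|T|}k\big)\le\tau$.

*Part 3 (The MDP).* The states are the *hubs* $0,\dots,k$ and $kM$ *leaves*. The leaves are divided into groups $S_1,\dots,S_k$ of size $M$. Let $U$ be the uniform distribution on the leaves, and extend each $n^j$ by zero to the leaves.

Let $\nu$ put mass $1/3$ on hub $0$, mass $1/(3k)$ on each other hub, and mass $1/3$ uniformly on the leaves. Set $\sigma=\nu$, $P(s,0,\cdot)=\nu$ and $P(s,1,\cdot)=\nu+q_s$, where

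$$q_s=\eta\,(n^j-TU)\ \text{ for }s\in S_j,\qquad q_s=\tfrac\delta3\,(U-e_0)\ \text{ for a hub }s.$$

Here $e$ denotes a standard basis vector. Each $q_s$ sums to zero and satisfies $|q_s|\le\delta\nu$ entrywise. This proves (i). All transition probabilities are positive, so the MDP is ergodic.

The flow equations give $\mu^\pi=\nu+\gamma\sum_s\psi^\pi(s,1)\,q_s$ for every policy. Therefore

$$\psi^\pi-\psi^{\pi_\dagger}=\sum_s\psi^\pi(s,1)\,\Phi_s,\qquad\Phi_s:=e_{s,1}-e_{s,0}+\gamma\sum_{s'}q_s(s')\,e_{s',0}. \tag{12}$$

The neighbor that deviates at $s$ has vector $a_s\Phi_s$, where $a_s\in(0,1]$ is its occupancy of $s$. Set $\zeta=\frac\xi2\min_sa_s$.

*Part 4 (The rewards).* Let $0<\epsilon\le\zeta$. Set $\widehat R(s,0)=y$ and $\widehat R(s,1)=y-\epsilon/a_s$. All entries are within $\xi$ of $y$. Since $\langle\widehat R,a_s\Phi_s\rangle=-\epsilon$, the reward $\widehat R$ is feasible and every neighbor constraint is tight.

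The vector $N_j=\frac1{\gamma\eta M}\sum_{s\in S_j}\Phi_s$ lies in the cone in (1). On the hubs, it equals $n^j$ for action $0$ and zero for action $1$. By the choice of $M$, its entries on the leaves have absolute value at most $\tau$.

Define $R_j=\widehat R+V_j$ as follows. On the hubs, $V_j$ equals $v^j$ for action $0$ and zero for action $1$. On the leaves, use (11) to choose entries with $|V_j(s,a)|\le\xi$ and

$$N_j(s,a)\in G_\ell\big(R_j(s,a),\widehat R(s,a)\big).$$

This inclusion also holds on the hubs. So $N_j\in G_c(R_j,\widehat R)$, and $R_j$ is plausible by (1).

*Part 5 (Every deviation loses).* Let $V^*$ be the average of the $V_j$. For a leaf $s\in S_j$, (10) and $\gamma\eta|T|\le1$ give

$$\langle V^*,\Phi_s\rangle\le-\gamma\eta Q+3\xi\le-\xi,\qquad\langle V_j,\Phi_s\rangle\ge\gamma\eta v_+n_+-3\xi\ge\xi.$$

For a hub $s$, we have $-v^*(s)\le|\bar v|$, so

$$\langle V^*,\Phi_s\rangle\le|\bar v|+\tfrac{\gamma\delta}3(\xi-v_+)\le-\tfrac{\gamma\delta v_+}6+\xi\le-\xi.$$

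By (12), $\langle V^*,\psi^\pi-\psi^{\pi_\dagger}\rangle\le-\xi\sum_s\psi^\pi(s,1)$. Averaging (3) over $R_1,\dots,R_k$ and using $\zeta\le\xi$ proves the displayed inequality in (ii).

Under $R_j$, the neighbor that deviates at a leaf $s\in S_j$ beats the target by at least $a_s\xi-\epsilon\ge\zeta$. So $\Delta^{\pi_\dagger}(R_j)\ge\zeta$.

Finally, let $\ell(x,y)=|x-y|^p$ with $p\ne2$. Its slopes $p|v|^{p-2}$ are not constant, so the construction applies. By homogeneity and (1), $\widehat R+tV_j$ is plausible for all $t>0$. If $\pi\ne\pi_\dagger$, then $\sum_s\psi^\pi(s,1)>0$, so $\langle V_j,\psi^\pi-\psi^{\pi_\dagger}\rangle<0$ for some $j$. Letting $t\to\infty$ in (3) proves the last claim. ∎

### B.2 Proof of Theorem 3

For every $g$ on $S\times A$, we have $\|Bg\|_1\le(1+\gamma)\|g\|_1$. If no state has entries of $g$ with opposite signs, then also

$$\|Bg\|_1\ge\sum_s\Big|\sum_ag(s,a)\Big|-\gamma\|g\|_1=(1-\gamma)\|g\|_1. \tag{13}$$

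By (1), the vector $-\partial_2\ell(\overline R,\widehat R)$ is a linear combination of differences of occupancy measures. The operator $B$ annihilates these differences, so the true $r$ solves (6).

Let $r'$ be another solution, and put $g=\partial_2\ell(b+r,\widehat R)-\partial_2\ell(b+r',\widehat R)$. By strict monotonicity, $g(s,a)$ has the sign of $r'(s)-r(s)$ for every $a$. Since $Bg=0$, (13) gives $g=0$, and hence $r'=r$.

For the $\ell_2$ attack, (6) reads $B(b+\widetilde r)=B\widehat R$. This is a square linear system, and it is nonsingular by (13). For an arbitrary true reward we still have $B\widehat R=B\overline R$. So $B(\widetilde r-r)=B(\overline R-b-r)$ for every $r$, which gives

$$\|\widetilde r-r\|_1\le\frac{1+\gamma}{1-\gamma}\,\|\overline R-b-r\|_1.$$

By the triangle inequality, $\|b+\widetilde r-\overline R\|_1\le\frac2{1-\gamma}\|\overline R-b-r\|_1$.

Let $\pi$ be optimal for $b+\widetilde r$, and let $\pi^*$ be optimal for $\overline R$. The entries of $\psi^{\pi^*}-\psi^\pi$ lie in $[-1,1]$, so

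$$\Delta^\pi(\overline R)\le\langle\overline R-b-\widetilde r,\ \psi^{\pi^*}-\psi^\pi\rangle\le\|\overline R-b-\widetilde r\|_1.$$

Minimizing the previous bound over $r$ completes the proof. ∎
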